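# Optimal Manifold Learning and Generative Modeling from Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambient learning methods fit a generative model, and more recently a data manifold, to linear measurements of signals that are never observed. We determine how accurately this can be done. Suppose that $n$ samples from a $k$-dimensional distribution in $\mathbb R^d$ are each seen through $m$ fresh Gaussian measurements, and that no clean sample is available. For all fixed $k$ and $m$ and every integer smoothness $\beta$, we find the minimax Hausdorff rate for the manifold, jointly in $n$ and $d$ and up to logarithmic factors. It is $(d/n)^{\beta/k}$ for $m>k$, $(d/n)^{\beta/(\beta+k-1)}$ for $m=k$, and $(d/n)^{\beta/(2\beta+2k-m-2)}$ for $m<k$. For $k\ge3$ and without smoothness assumptions, the minimax Wasserstein rate for the distribution is $(d/n)^{1/\max(k,2k-m)}$. All rates are attained in polynomial time and tolerate noise as large as the target error. The lower bounds hold even without noise.

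## 1 Introduction

In many imaging problems the training set consists of incomplete measurements $y=Ax+\text{noise}$. One would like to learn from it both the law of $x$ and the low-dimensional manifold that carries this law.

Diepeveen and Leong [9] proposed Riemannian AmbientFlow for this joint task. Their recovery theorem concerns a global minimizer of a nonconvex population loss. It also assumes that the learned autoencoder already compresses the true distribution, which, as they point out, training does not ensure. With one fixed operator some such assumption is unavoidable, because translating the data along $\ker A$ leaves the observations unchanged. They therefore suggest studying operators that vary between samples.

With varying operators, the distribution is known to be identifiable [3, 18]. Identifiability, however, gives neither a sample size nor an algorithm. This leaves the following question:

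> *How many corrupted samples are needed to learn a data manifold and its distribution, and can an efficient algorithm manage with that many?*

We answer it for independent Gaussian operators. With $n$ samples, $m$ measurements per sample, ambient dimension $d$, intrinsic dimension $k$ and smoothness $\beta$, the minimax errors are as follows, up to logarithmic factors.

| | $m>k$ | $m=k$ | $m<k$ |
|---|---|---|---|
| Manifold (Hausdorff) | $(d/n)^{\frac{\beta}{k}}$ | $(d/n)^{\frac{\beta}{\beta+k-1}}$ | $(d/n)^{\frac{\beta}{2\beta+2k-m-2}}$ |
| Distribution ($W_1$; $\beta=1$, $k\ge3$) | $(d/n)^{\frac1k}$ | $(d/n)^{\frac1k}$ | $(d/n)^{\frac1{2k-m}}$ |

Thus, with $k+1$ measurements per sample, $n$ corrupted samples give the same rates as $n/d$ clean ones. Even a single measurement per sample gives polynomial rates, with a sample size nearly linear in $d$. The paper makes three contributions.

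1. We recover the support (Theorem 1) and the distribution (Theorem 2) in polynomial time, without initialization or clean data. The support may be nonsmooth, disconnected or self-intersecting.
2. For smooth manifolds we compute local polynomial decoders that attain the first row of the table (Theorem 3). When $m>k$, they also reconstruct individual signals at this rate (Proposition 2).
3. We prove matching lower bounds for all estimators (Theorem 4).

### 1.1 Related Work

**Ambient Distribution Learning.** AmbientGAN [3] and Ambient Diffusion [6] use random operators and prove recovery at the population level. AmbientFlow [15] and its Riemannian version [9] use a fixed operator and a structural constraint. Tachella, Chen and Davies [18] show that $G$ generic operators identify a $k$-dimensional signal set when $m>k+d/G$, and they explicitly leave sample complexity aside. High-rank matrix completion treats unions of subspaces [11] and algebraic varieties [17].

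**Estimation from Clean Samples.** Up to logarithms, the clean Hausdorff rate is $n^{-\beta/k}$ [1, 12]. The empirical measure has Wasserstein error of order $n^{-1/k}$ for $k\ge3$ [10]. Our output, a union of polynomial patches, has the same form as that of Aamari and Levrard [1].

**Random Coefficients and Mixtures of Regressions.** For $m=1$ our model is random coefficient regression [2, 13], where Radon inversion is used to estimate full-dimensional densities in fixed dimension. Finitely supported distributions give mixtures of linear regressions, whose algorithms have progressed from subexponential to polynomial time [5, 7, 8, 20]. These results do not determine the exponents above.

**Borrowed Techniques.** We use Fourier localization around a current guess, as in Chen, Li and Song [5], and a repeatedly shrinking cover, as in Diakonikolas and Kane [7]. Our variance bounds are relatives of Kaufman's energy argument for projections [14]. Section 3.3 is in the spirit of multilevel kernel approximation [19].

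## 2 Preliminaries

### 2.1 Data and Corruption Model

We observe $n\ge d$ independent copies of
$$(A,y),\qquad y=Ax+\sigma\mathbf n .$$
Here $x\sim\mu$, the entries of $A\in\mathbb R^{m\times d}$ and $\mathbf n\in\mathbb R^m$ are standard Gaussian, and all of these are independent. The noise level $\sigma\ge0$ is known.

Fix integers $k,m,\beta\ge1$ and a number $\Lambda\ge1$, all known. Positive constants $c,C$ depend only on these four parameters, and never on $n$, $d$ or $\sigma$. Derivatives are measured in operator norm. We write $d_H$ for the Hausdorff distance and $W_1$ for the Wasserstein-1 distance.

**Definition 1 (Data distributions).** The class $\mathcal P_1$ consists of the probability measures $\mu$ on the unit ball of $\mathbb R^d$ whose support $\mathcal M$ satisfies
$$\Lambda^{-1}r^k\le\mu(B(x,r))\le\Lambda r^k\qquad(x\in\mathcal M,\ 0<r\le1).$$
For $\beta\ge2$, the class $\mathcal P_\beta\subset\mathcal P_1$ requires in addition that, inside each ball $B(x,1/\Lambda)$ with $x\in\mathcal M$, the set $\mathcal M$ coincides with $x+\operatorname{graph}(g_x)$. Here $g_x$ is a $C^\beta$ map from the ball of radius $1/\Lambda$ in a $k$-dimensional subspace $T_x$ to $T_x^\perp$. It satisfies $g_x(0)=0$, $\nabla g_x(0)=0$ and $\|\nabla^jg_x\|\le\Lambda$ for $2\le j\le\beta$.

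For suitable $\Lambda$, the class $\mathcal P_1$ contains the image of the uniform law on a $k$-cube under any bi-Lipschitz decoder into the unit ball. It also contains finite mixtures of such images. The exponents in the table are $\beta/\kappa_\beta$ and $1/\kappa$, where
$$\kappa=\max(k,2k-m),\qquad \kappa_\beta=\kappa+\gamma(\beta-1),\qquad \gamma=\begin{cases}0&m>k,\\1&m=k,\\2&m<k.\end{cases}$$

**Volume Bounds.** For every $z\in\mathbb R^d$ and $r>0$ we have $\mu(B(z,r))\le\Lambda(2r)^k$. Put $v=(x-z)/h$ with $h\le1$. Summing over dyadic shells gives
$$\int e^{-|v|}\,d\mu\le Ch^k,\qquad \int(1+|v|)^{-m}\,d\mu\le Ch^{2k-\kappa}\log(e/h),\tag{1}$$
since $2k-\kappa=\min(k,m)$. If $Y$ is $r$-separated, $r\le1$, and lies within $0.4r$ of $\mathcal M$, then the open balls of radius $r/2$ around its points are disjoint and have mass at least $cr^k$. Hence
$$\#(Y\cap B(z,R))\le C(1+R/r)^k.\tag{2}$$

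### 2.2 Conventions for the Upper Bounds

Define the effective sample size
$$N=\min\Big\{\frac{n}{d\log^3n},\ \sigma^{-\kappa_\beta/\beta}\Big\}.$$
Our target error is $CN^{-\beta/\kappa_\beta}$, so we may assume that $N$ exceeds any given constant. All bandwidths below lie in $[N^{-\beta/\kappa_\beta},1]$. They are therefore at least $\sigma$ and at least $n^{-\beta}$.

**Batches.** We split the data into $C\log n$ batches of size $n'\ge cn/\log n$, and each round uses a fresh batch. Suppose a statistic has at most $d$ coordinates, each with second moment at most $q$. By Chebyshev's and Hoeffding's inequalities, the coordinatewise median of $C\log n$ block averages estimates its mean with Euclidean error at most
$$C\sqrt{dq\log n/n'}\le C\sqrt{q/(N\log n)},\tag{3}$$
except with probability $n^{-\beta-3}$.

Each algorithm makes at most $Cn\log n$ estimates. It returns the origin if a stated size bound fails, a step is undefined, or its output leaves $B(0,2)$. Failed estimates thus contribute at most $Cn^{-\beta}$ to the risk, and we argue on the event that none fails.

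**Computation.** Running times count real arithmetic operations, with $k,m,\beta,\Lambda$ fixed. We use eigendecompositions, integrals in fixed dimension, and one second-order cone program. Inverse polynomial accuracy suffices for each.

## 3 Framework

### 3.1 Local Moments from Corrupted Samples

Let $w$ be a smooth radial probability density on $\mathbb R^m$, supported in $1\le|\xi|\le1+\eta_0$. The constant $\eta_0\in(0,1]$ is fixed in Section 3.3. Define
$$\phi(v)=\int w(\xi)e^{-|\xi|^2|v|^2/2}\,d\xi,\qquad\text{so that}\qquad e^{-2|v|^2}\le\phi(v)\le e^{-|v|^2/2}.$$
Our algorithms access $\mu$ only through its *local moments*
$$M_j(z,h)=\int\phi(v)\,v^{\otimes j}\,d\mu(x),\qquad v=\frac{x-z}h,\quad 0\le j\le2\beta.$$
Given one observation, put $s=(y-Az)/h$ and $\varsigma=\sigma/h\le1$. With an auxiliary vector $\zeta'\sim\mathcal N(0,I_d)$, set
$$S_j(z,h)=\int w(\xi)\,e^{\varsigma^2|\xi|^2/2}\;\mathbb E_{\zeta'}\Big(\frac{\zeta'}{|\xi|}+\mathrm i\frac{A^\top\xi}{|\xi|^2}\Big)^{\otimes j}e^{-\mathrm i\langle\xi,s\rangle}\,d\xi .$$
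This tensor is real, by the symmetry $\xi\mapsto-\xi$.

**Lemma 1 (One observation).** Condition on $x$, and let $\theta,\theta_1,\dots,\theta_j$ be unit vectors.

1. $\mathbb ES_j(z,h)=\phi(v)v^{\otimes j}$.
2. For $q\ge1$, $\ \mathbb E|\langle S_j(z,h),\theta_1\otimes\dots\otimes\theta_j\rangle|^q\le C^qq^{jq/2}(1+|v|)^{-m}$.
3. For a second center $z'$ and $v'=(x-z')/h$,
$$\mathbb E|\langle S_1(z,h),\theta\rangle\langle S_1(z',h),\theta\rangle|\le C(1+|v|)^{-m}\big(1+\operatorname{dist}(v',\mathbb Rv)\big)^{-m}.$$

*Proof.* We have $s=Av+\varsigma\mathbf n$, and averaging over $\mathbf n$ cancels the factor $e^{\varsigma^2|\xi|^2/2}$. For fixed $\xi$, the vector $\zeta=A^\top\xi/|\xi|$ is standard Gaussian, so every polynomial $F$ satisfies
$$\mathbb E\big[F(\zeta)e^{-\mathrm i|\xi|\langle\zeta,v\rangle}\big]=e^{-|\xi|^2|v|^2/2}\,\mathbb EF(\zeta-\mathrm i|\xi|v).$$
This shift turns $(\zeta'+\mathrm i\zeta)/|\xi|$ into $v+(\zeta'+\mathrm i\zeta)/|\xi|$. The law of $\zeta'+\mathrm i\zeta$ is invariant under multiplication by complex phases, so its tensor powers of positive order have mean zero. This proves part 1.

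The contraction in part 2 is a polynomial in $A\theta_1,\dots,A\theta_j$ that is affine in each of them. Its coefficients are Fourier transforms, evaluated at $s$, of smooth functions on an annulus with uniformly bounded derivatives. Hence, for every $L$,
$$|\langle S_j,\theta_1\otimes\dots\otimes\theta_j\rangle|\le C_L(1+|s|)^{-L}\prod_i(1+|A\theta_i|).\tag{4}$$
Now $s\sim\mathcal N(0,\varrho^2I_m)$ with $\varrho^2=|v|^2+\varsigma^2$. If $\varrho\le1$, part 2 follows from Gaussian moment bounds. Otherwise write $A\theta_i=c_is+\zeta_i$, where $|c_i|\le1$ and the Gaussian vectors $\zeta_i$ are independent of $s$ with coordinate variances at most one. Then (4) is at most $C(1+|s|)^{-m-1}\prod_i(1+|\zeta_i|)$. The density of $s$ is at most $\varrho^{-m}$, which gives part 2.

For part 3, let $s'=(y-Az')/h$. The coordinate pairs of $(s,s')$ are independent, with a common $2\times2$ covariance $\Gamma\succeq\operatorname{Gram}(v,v')$. Rotate $(s,s')$ into independent vectors $t_i\sim\mathcal N(0,\varrho_i^2I_m)$, $i=1,2$. By (4), the product in part 3 is at most
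$$C(1+|A\theta|)^2\prod_i(1+|t_i|)^{-m-3}.$$
Regress $A\theta$ on those $t_i$ with $\varrho_i>1$, and bound the other decay factors by one. As before, the expectation is at most $C\prod_i(1+\varrho_i^2)^{-m/2}=C\det(I+\Gamma)^{-m/2}$. Finally, with $R=\operatorname{dist}(v',\mathbb Rv)$,
$$\det(I+\Gamma)\ge1+|v|^2+|v'|^2+|v|^2R^2\ge(1+|v|^2)(1+R^2).\qquad\square$$

Distant signals thus have exponentially small influence on the mean, and influence $|v|^{-m}$ on the variance. The latter is integrable in $k$ dimensions exactly when $m>k$.

**Proposition 1 (Local moment estimation).** Let $N^{-1/\kappa_\beta}\le h\le1$ and fix $z$. From one batch, each of the following can be estimated with error at most $Ch^k(Nh^\kappa)^{-1/2}$, except with probability $n^{-\beta-3}$:

- the contraction of $M_j(z,h)$ with $j$ or $j-1$ given unit vectors, in Euclidean norm;
- the matrix $M_2(z,h)$, in operator norm.

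*Proof.* Put $V=h^{2k-\kappa}\log n$. By Lemma 1 and (1), each coordinate of a contraction of $S_j$ has second moment at most $CV$. The first claim follows from (3).

For unit $\theta$, the same bounds give $\mathbb E|\theta^\top S_2\theta|^q\le q!\,C^qV$ for all integers $q\ge2$. By Bernstein's inequality [4, Theorem 2.10], the batch average deviates from its mean by at most $C(\sqrt{Vt/n'}+t/n')$, except with probability $2e^{-t}$. Take $t=Cd\log n$ and a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The operator norm error is at most $Ch^k(Nh^\kappa)^{-1/2}+C/N$. The first term dominates, since $\kappa\ge k$ and $Nh^\kappa\ge1$. $\square$

### 3.2 Learning the Support

Call $Z$ an *$r$-skeleton* if it is $2r/3$-separated, lies within $r/4$ of $\mathcal M$, and has a point within $r$ of each point of $\mathcal M$. By (2), it has at most $Cr^{-k}$ points.

**Theorem 1 (Recovery of the support).** Let $\mu\in\mathcal P_1$. For every dyadic $r$ with $CN^{-1/\kappa_\beta}\le r\le1/2$, a polynomial-time algorithm finds an $r$-skeleton, provided none of its estimates fails. In particular, taking $\beta=1$ gives an estimator with
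$$\sup_{\mu\in\mathcal P_1}\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)\le C\Big(\frac{d\log^3n}{n}\Big)^{1/\kappa}+C\sigma .$$

*Proof.* Start with $r=1$ and $Z=\{0\}$. Given at most $Cr^{-k}$ points $Z$ whose $r$-balls cover $\mathcal M$, we construct an $r/2$-skeleton in two rounds. Let $\alpha\le1/18$ be a small constant.

*Proposing candidates.* Put $4\tau=e^{-8}\alpha^{k+2}r^k/\Lambda$. For each $z\in Z$, estimate $M_2(z,r)$ within $\tau$. Let $V$ be the span of the eigenvectors of the estimate with eigenvalue above $2\tau$. On unit vectors, the quadratic form of $M_2$ is at least $\tau$ in $V$ and at most $3\tau$ in $V^\perp$. Since $M_2\succeq0$ and $\operatorname{tr}M_2\le Cr^k$, the dimension of $V$ is bounded by a constant.

Let $x_0\in\mathcal M\cap B(z,r)$, and suppose that $\operatorname{dist}(x_0-z,V)>2\alpha r$. Then some unit $\theta\perp V$ has $\langle\theta,v\rangle\ge\alpha$ throughout $B(x_0,\alpha r)$. On that ball $|v|\le2$, so $\theta^\top M_2\theta\ge4\tau$, a contradiction.

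Take as candidates an $\alpha r$-net of $z+(V\cap B(0,r))$ for each $z$. There are at most $Cr^{-k}$ candidates, and each point of $\mathcal M$ is within $b=3\alpha r$ of one.

*Removing false candidates.* Put $4\tau'=e^{-8}b^k/\Lambda$. A candidate $a$ within $b$ of $\mathcal M$ has $M_0(a,b)\ge4\tau'$. A candidate farther than $r/8$ from $\mathcal M$ has
$$M_0(a,b)\le e^{-1/(48\alpha)^2}\int e^{-|x-a|^2/4b^2}\,d\mu\le Ce^{-1/(48\alpha)^2}b^k\le\tau',$$
once $\alpha$ is small enough. Estimate $M_0(a,b)$ within $\tau'$, and keep $a$ if the estimate is at least $3\tau'$. A maximal $r/3$-separated subset of the survivors is an $r/2$-skeleton.

Both rounds require accuracy $cr^k$ at bandwidths comparable to $r$. Proposition 1 provides this when $r\ge CN^{-1/\kappa_\beta}$. $\square$

### 3.3 Joint Manifold Learning and Generative Modeling

It remains to put mass on the skeleton. For $m<k$, individual samples cannot in general be reconstructed even if $\mathcal M$ is known. We instead match local moments at all scales. Throughout this subsection $\beta=1$.

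Let $Z$ be an $\varepsilon$-skeleton, where $\varepsilon$ is dyadic and of the order of a large constant times $N^{-1/\kappa}$. Let $\Omega\supset\mathcal M$ be the union of the closed $\varepsilon$-balls around $Z$. Fix a large constant $K$, and consider the scales $h=\varepsilon K^i\le1$, $i\ge0$. At each scale, let $Y_h$ be a maximal $h$-separated subset of $Z$, ordered arbitrarily.

Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,e^{-9/2}]$ and equals one on $[e^{-2},1]$. For $z\in Y_h$ put
$$e_z(x)=e^{-|x-z|^2/2h^2},\qquad \psi^h_z=\chi(e_z)\prod_{z'\in Y_h:\ z'<z,\ |z'-z|\le6h}\big(1-\chi(e_{z'})\big).$$
Each $\psi_z^h$ is supported in $B(z,3h)$, and $\sum_z\psi^h_z=1$ on $\Omega$. By (2), the number of factors and the overlap of the supports are bounded. In the norm
$$\|f\|_h=\max_{0\le j\le2}h^j\sup_{\mathbb R^d}\|\nabla^jf\|,$$
we therefore have $\|\psi_z^h\|_h\le C$.

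**Lemma 2 (An estimable partition of unity).** For each $\eta>0$ one can choose $\eta_0$ and $C_\eta$ with the following property. For all $h$ and $z\in Y_h$ there is an explicit function $\tilde\psi^h_z$ satisfying
$$h^j\|\nabla^j(\psi^h_z-\tilde\psi^h_z)(x)\|\le\eta\,e^{-|x-z|/h}\qquad(0\le j\le2,\ x\in\mathbb R^d).$$
It is a linear combination of at most $C_\eta$ kernels $\phi((x-a)/b)$, with coefficients bounded by $C_\eta$, centers $|a-z|\le6h$, and bandwidths $h/C_\eta\le b\le h$.

*Proof.* Approximate $\chi$ in $C^2[0,1]$ by a polynomial vanishing at zero, and substitute it in every factor of $\psi_z^h$. The leading factor and its first two derivatives retain Gaussian decay. By the product rule, a sufficiently accurate polynomial gives the stated bound with $\eta/2$.

Now expand the result. Every monomial is a nonempty product of some number $l\le C_\eta$ of the functions $e_{z'}$. Completing the square, it equals a constant in $(0,1]$ times $e^{-|x-a|^2/2b^2}$, where $a$ is the average of the centers and $b=h/\sqrt l$.

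Finally, $\phi(v)-e^{-|v|^2/2}$ and its first two derivatives are bounded by $C\eta_0e^{-|v|^2/4}$. For small $\eta_0$, replacing each Gaussian by $\phi$ costs at most the remaining $\eta/2$. $\square$

**The Estimator.** Apply Lemma 2 with $\eta=K^{-2}$. For each pair $(a,b)$ that occurs at scale $h$, define
$$\Phi_{a,b}(x)=\phi(v)(1,v)\in\mathbb R^{1+d},\qquad v=(x-a)/b.$$
Let $\widehat\Phi_{a,b}$ be the estimate of $\int\Phi_{a,b}\,d\mu$ from Proposition 1. Consider weights $p_z$ and vectors $q_z$, for $z\in Z$, subject to
$$0\le p_z\le\Lambda(2\varepsilon)^k,\qquad\sum_zp_z=1,\qquad|q_z|\le\varepsilon p_z .$$
Minimize, to within an additive error of one, the convex function
$$\max_{h,(a,b)}\ h^{-k}\Big(\frac h\varepsilon\Big)^{3/2}\Big|\sum_{z\in Z}\big(p_z\Phi_{a,b}(z)+\nabla\Phi_{a,b}(z)q_z\big)-\widehat\Phi_{a,b}\Big|.\tag{5}$$
The output $\hat\mu$ puts mass $p_z$ at $z+q_z/p_z$ whenever $p_z>0$.

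**Theorem 2 (Recovery of the distribution).** If $\kappa\ge3$, and in particular if $k\ge3$, this polynomial-time estimator satisfies
$$\sup_{\mu\in\mathcal P_1}\mathbb E\,W_1(\hat\mu,\mu)\le C\Big(\frac{d\log^3n}{n}\Big)^{1/\kappa}+C\sigma .$$

*Proof.* Put $\nu=\mu-\hat\mu$, which is supported in $\Omega$.

*Step 1: local moments.* Suppose a measure is a sum of pieces supported in the balls $B(z,\varepsilon)$, with masses $p_z\le C\varepsilon^k$ and first moments $q_z$ about $z$. By Taylor's theorem and (2), its integral of $\Phi_{a,b}$ differs from the sum in (5) by at most
$$C(\varepsilon/h)^2\sum_zp_ze^{-|z-a|/h}\le Ch^k(\varepsilon/h)^2 .$$
This applies to $\hat\mu$. It also applies to $\mu$ split along the Voronoi cells of $Z$, whose masses and first moments satisfy the constraints.

Since $\kappa\ge3$, the estimation errors are at most $Ch^k(\varepsilon/h)^{3/2}$. So the minimum of (5) is at most $C$, and
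$$\Big|\int\Phi_{a,b}\,d\nu\Big|\le Ch^k(\varepsilon/h)^{3/2}.\tag{6}$$

*Step 2: smooth test functions.* Let $\Delta_h=\sup\{\int f\,d\nu:\|f\|_h\le1\}$. Take $f$ with $\|f\|_{Kh}\le1$, and let $T_z$ be its affine Taylor polynomial at $z\in Y_h$. On $\Omega$,
$$f=\sum_z\tilde\psi^h_zT_z+\Big[\sum_z\psi^h_z(f-T_z)+\sum_z(\psi^h_z-\tilde\psi^h_z)T_z\Big].$$
On $B(z,3h)$ we have $h^j\|\nabla^j(f-T_z)\|\le CK^{-2}$ for $j\le2$. Everywhere we have $|T_z(x)|\le1+|x-z|/h$ and $h|\nabla T_z|\le1$. By (2) and Lemma 2, the bracket has $\|\cdot\|_h$-norm at most $C_0K^{-2}$, where $C_0$ depends on neither $K$ nor $w$. We fix $K$ so that $C_0K^{-2}\le\frac12K^{-3/2}$. This also fixes $\eta_0$.

The first sum consists of at most $Ch^{-k}$ bounded multiples of functions
$$\phi\big((x-a)/b\big)\,T_z(x)=\big\langle(T_z(a),\,b\nabla f(z)),\ \Phi_{a,b}(x)\big\rangle ,$$
whose coefficient vectors are bounded. Thus (6) gives
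$$\Delta_{Kh}\le\tfrac12K^{-3/2}\Delta_h+C(\varepsilon/h)^{3/2}.$$
Since $\Delta_\varepsilon\le2$, induction yields $\Delta_h\le C(\varepsilon/h)^{3/2}$ at every scale.

*Step 3: Lipschitz test functions.* Let $f$ be 1-Lipschitz with $f(0)=0$, and put $f_h=\sum_{z\in Y_h}f(z)\psi_z^h$. On $\Omega$ we have $|f-f_\varepsilon|\le3\varepsilon$ and
$$f_h-f_{Kh}=\sum_{z\in Y_h}\sum_{z'\in Y_{Kh}}\big(f(z)-f(z')\big)\psi^h_z\psi^{Kh}_{z'} .$$
The right side has $\|\cdot\|_h$-norm at most $Ch$. At the largest scale $h>1/K$, so $\|f_h\|_h\le Ch$ there as well. Telescoping and Kantorovich duality give
$$W_1(\hat\mu,\mu)\le6\varepsilon+C\sum_hh\,(\varepsilon/h)^{3/2}\le C\varepsilon.\qquad\square$$

## 4 Smooth Decoders

When $\mathcal M$ is smooth, each skeleton point can be upgraded to a polynomial decoder.

**Theorem 3 (Recovery of smooth manifolds).** For $\beta\ge2$, a polynomial-time algorithm returns a union $\widehat{\mathcal M}$ of polynomial patches of degree less than $\beta$ such that
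$$\sup_{\mu\in\mathcal P_\beta}\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)\le C\Big(\frac{d\log^3n}{n}\Big)^{\beta/\kappa_\beta}+C\sigma .$$

For $m\ge k$ the proof uses bandwidths at which a single local moment is too noisy to be useful. The following lemma shows that its average along a patch can still be estimated.

**Lemma 3 (Averaging along a patch).** Let $m\ge k$ and $N^{-\beta/\kappa_\beta}\le\delta\le h\le1$. Let $\rho$ be a probability measure on a ball $B(z,Ch)$ with $|z|\le2$, and suppose it gives mass at most $(t/h)^k$ to every ball of radius $t$. For a function $|p|\le C$, put $X=\int p(a)S_1(a,\delta)\,d\rho(a)$. Then, for every unit vector $\theta$,
$$\mathbb E\langle X,\theta\rangle^2\le C\,\delta^{2k}h^{-k}(h/\delta)^\gamma\log n .$$

*Proof.* Put $\lambda=h/\delta$. Expand the square using independent $a,a'\sim\rho$, and write $v=(x-a)/\delta$ and $v'=(x-a')/\delta$. After taking absolute values, symmetry lets us restrict to $|v'|\le|v|$ at the cost of a factor two.

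Fix $x$ and $a$, and put $\ell=1+\min(|v|,\lambda)$. The possible $v'$ lie in a ball of radius $C\ell$. For $1\le t\le\ell$, those within $t$ of the line $\mathbb Rv$ are covered by $C\ell/t$ balls of radius $2t$. They therefore have probability at most $C\ell t^{k-1}\lambda^{-k}$. This bound also holds for $t>\ell$, since the whole ball has probability at most $C(\ell/\lambda)^k$.

Because $m>k-1$, summing over dyadic $t$ in part 3 of Lemma 1 gives
$$\mathbb E\langle X,\theta\rangle^2\le C\lambda^{-k}\,\mathbb E\big[\ell\,(1+|v|)^{-m}\big]\le C\lambda^{-k}\delta^k\sum_{1\le2^i\le C/\delta}2^{i(k-m)}\min(2^i,\lambda).$$
Each of the $O(\log n)$ summands is at most $\lambda$ if $m=k$, and at most one if $m>k$. $\square$

*Proof of Theorem 3.* We choose a small constant $\eta$, then a large constant $C_*$, and put $h=C_*N^{-1/\kappa_\beta}$. We may assume $h\le\eta$. The geometric constants below do not depend on $\eta$ or $C_*$.

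By Theorem 1, compute an $r$-skeleton $Z$ with $\eta h/2<r\le\eta h$. Fix $z\in Z$, and $x_0\in\mathcal M$ with $|z-x_0|\le\eta h$. All points $z$ are processed in parallel on the same batches.

*Step 1: a coordinate system.* For $x\in\mathcal M$, the distance from $x-x_0$ to $T_{x_0}$ is at most $C|x-x_0|^2$. Hence $M_2(z,h)$ is within $C\eta h^k$ of its compression to $T_{x_0}$. For each unit $\theta\in T_{x_0}$, some point of $\mathcal M$ is within $C\eta h$ of $z+h\theta$. So this compression has $k$ eigenvalues of size at least $ch^k$.

Estimate $M_2(z,h)$ within $\eta h^k$, and let $T$ be the top $k$-dimensional eigenspace of the estimate. By the Davis–Kahan theorem, $T$ makes an angle at most $C\eta$ with $T_{x_0}$. Write $\Pi$ and $\Pi^\perp$ for the projections onto $T$ and $T^\perp$.

Apply the inverse function theorem to the $k$-dimensional map $u\mapsto\Pi(x_0-z+u+g_{x_0}(u))$. It shows that, within a constant distance of $z$, the manifold is parametrized by
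$$D^*(u)=z+u+g(u),\qquad u\in T,\quad g(u)\in T^\perp .$$
The derivatives of $g$ up to order $\beta$ are bounded by $C$. Moreover $|g(0)|\le C\eta h$, and $\|\nabla g(u)\|\le C\eta$ for $|u|\le h$.

Let $P^*$ be the Taylor polynomial of $g$ at zero of degree $\beta-1$. For all $x\in\mathcal M$ and $|u|\le h$,
$$|\Pi^\perp(x-z)-P^*(\Pi(x-z))|\le C|x-z|^\beta,\tag{7}$$
$$|\Pi^\perp(x-D^*(u))|\le C\eta|x-D^*(u)|+C|x-D^*(u)|^2.\tag{8}$$
These are Taylor estimates for $x$ in the chart. They hold trivially for $x$ at a constant distance from $z$.

It suffices to find a polynomial $P$ within $Ch^\beta$ of $P^*$ on $\{|u|\le h\}$. Indeed, the true patches $D^*(\{|u|\le h\})$, for $z\in Z$, have union $\mathcal M$. We output the union of the patches of the decoders $D(u)=z+u+P(u)$.

*Step 2: the case $m<k$.* Let $v=(x-z)/h$, and let $p(v)$ be the vector of monomials of degree less than $\beta$ in the coordinates of $\Pi v$. Define
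$$G=\int\phi(v)\,p(v)p(v)^\top d\mu,\qquad H=\int\phi(v)\,(\Pi^\perp v)\,p(v)^\top d\mu .$$
Write $P^*(h\Pi v)=h\,\Theta p(v)$, so that $\|\Theta\|\le C$. By (7) and (1), $\|H-\Theta G\|\le Ch^{k+\beta-1}$.

We also have $G\succeq ch^kI$. To see this, note that a polynomial with unit coefficient vector exceeds $c$ in absolute value on some ball $B(u_0,c)$ inside the unit ball of $T$. Then integrate over $B(D^*(hu_0),ch)$.

The entries of $G$ and the columns of $H$ are obtained from contractions covered by Proposition 1. Since $\kappa_\beta=\kappa+2(\beta-1)$, both matrices can be estimated within $h^{k+\beta-1}$. Then $\widehat H\widehat G^{-1}$ is within $Ch^{\beta-1}$ of $\Theta$, which gives the required $P$.

*Step 3: the case $m\ge k$.* Let $U$ be uniform on $\{u\in T:|u|\le h\}$, and put $\|P\|^2=\mathbb E|P(U)|^2$. Let $(p_\alpha)$ be an orthonormal basis of the scalar polynomials of degree less than $\beta$. On this ball $|p_\alpha|\le C$. Hence $\sup|P|\le C\|P\|$ for $T^\perp$-valued polynomials of such degree.

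We maintain $\|P^*-P\|\le\delta$, starting from $P=0$ and $\delta=h$. Suppose $\delta\ge h^\beta/\eta$. Then $|D(u)-D^*(u)|\le C\delta$, so there are constants $0<c_1<C_1$ with
$$\omega(u):=\delta^{-k}M_0(D(u),\delta)\in[c_1,C_1].$$
Put $F(u)=\delta^{1-k}\,\Pi^\perp M_1(D(u),\delta)$. Splitting $x-D(u)$ at $D^*(u)$ gives
$$F(u)=\omega(u)(g-P)(u)+\delta^{-k}\!\int\phi\Big(\frac{x-D(u)}\delta\Big)\Pi^\perp(x-D^*(u))\,d\mu=\omega(u)(P^*-P)(u)+O(\eta\delta).$$
Here we used (8), (1), $\delta\le\eta$ and $h^\beta\le\eta\delta$.

The law of $D(U)$ satisfies the hypotheses of Lemma 3, because its projection onto $T$ is uniform on a ball of radius $h$. By that lemma, (3), and $h/\delta\le h^{1-\beta}$, we can estimate $\mathbb E[p_\alpha(U)F(U)]$ by a vector $\widehat F_\alpha\in T^\perp$ with error at most
$$C\delta\,(Nh^{\kappa_\beta})^{-1/2}\le\eta\delta .$$
Update $P$ to $P'=P+C_1^{-1}\sum_\alpha\widehat F_\alpha p_\alpha$. Up to an error $O(\eta\delta)$, the polynomial $P^*-P'$ is the orthogonal projection of $(1-\omega/C_1)(P^*-P)$ onto polynomials of degree less than $\beta$. For small $\eta$, therefore,
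$$\|P^*-P'\|\le\Big(1-\frac{c_1}{C_1}+C\eta\Big)\delta\le\Big(1-\frac{c_1}{2C_1}\Big)\delta .$$
After $O(\log n)$ rounds we reach $\delta<h^\beta/\eta$, as required. $\square$

### 4.1 Application to Inverse Problems

For $m>k$, the learned manifold is an accurate prior for reconstructing new signals.

**Proposition 2 (Reconstruction with the learned prior).** Let $m>k$, $\mu\in\mathcal P_1$ and $\max\{\sigma,d_H(\widehat{\mathcal M},\mathcal M)\}\le r\le1/3$. Let $Y$ be a maximal $3r$-separated subset of $\widehat{\mathcal M}$. For any $x\in\mathcal M$ and a fresh measurement $(A,y)$ of $x$, the point $\hat x=\arg\min_{z\in Y}|Az-y|$ satisfies
$$\mathbb E|\hat x-x|\le Cr\log(1/r).$$

*Proof.* Choose $z_0\in Y$ within $4r$ of $x$, and consider $z\in Y$ with $R=|z-x|\ge10r$. The coordinates of $Az-y$ have standard deviation at least $R$, and those of $Az_0-y$ at most $5r$. Gaussian regression gives $Az_0-y=t(Az-y)+\zeta$, with $|t|\le1/2$ and $\zeta$ independent of $Az-y$.

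If $\hat x=z$, then $|Az-y|\le2|\zeta|$. This has probability at most $C\,\mathbb E|\zeta|^m/R^m\le C(r/R)^m$. By (2),
$$\mathbb E|\hat x-x|\le10r+Cr\sum_{1\le2^i\le C/r}2^{i(k+1-m)}\le Cr\log(1/r).\qquad\square$$

## 5 Lower Bounds

The three regimes have a geometric explanation. For $m>k$, every sample from a displaced patch shows the displacement. For $m\le k$, a typical operator confuses a normal displacement with a tangential one, unless it views the patch nearly edge-on. These rare views dominate when $m=k$, and the exponent is then that of estimating a $C^\beta$ boundary in $\mathbb R^k$ [16]. For $m<k$, the patch is also superimposed on distant parts of the manifold.

**Theorem 4 (Optimality).** Let $\Lambda\ge\Lambda_0(k,\beta)$ and $n\ge d\ge d_0(k,m,\beta)$. For every $\sigma\ge0$ and all estimators $\widehat{\mathcal M}$ and $\hat\mu$,
$$\min\Big\{\sup_{\mu\in\mathcal P_\beta}\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M),\ \sup_{\mu\in\mathcal P_\beta}\mathbb E\,W_1(\hat\mu,\mu)\Big\}\ge c\Big(\frac d{n\log n}\Big)^{\beta/\kappa_\beta}.$$

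Without noise, the divergence between two hypotheses can be infinite. We isolate the observations responsible for this and count the linear equations that they reveal.

*Proof.* We may take $\sigma=0$, since an estimator can add noise itself. For a small constant $c_*$, put
$$h=c_*\Big(\frac d{n\log n}\Big)^{1/\kappa_\beta},\qquad\delta=h^\beta,\qquad\lambda=h/\delta,\qquad d'=d-k-1 .$$

*Step 1: the hypotheses.* Fix a smooth closed hypersurface $\mathcal M_0\subset B(0,1/2)\subset\mathbb R^{k+1}$ that contains the disc $\{u\in\mathbb R^k:|u|\le1/4\}$. Let $\mu_0$ be its uniform law. Inside the disc of radius $1/16$, choose at least $ch^{-k}$ disjoint balls $Q$ of radius $h$, with centers $u_Q$. Each has the same mass $\pi\asymp h^k$.

Let $\psi_Q(x)=(1-|x-u_Q|^2/h^2)_+^{\beta+1}$. For unit vectors $\theta_Q\in\mathbb R^{d'}$, let $\mu_\theta$ be the image of $\mu_0$ under
$$x\mapsto\Big(x,\ \delta\sum_Q\psi_Q(x)\theta_Q\Big).$$
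The derivatives of this map up to order $\beta$ are bounded independently of $h$ and $d$. Hence $\mu_\theta\in\mathcal P_\beta$ for $\Lambda\ge\Lambda_0$.

The supports $\mathcal M_\theta$ are $C$-Lipschitz graphs over $\mathcal M_0$. So both $d_H(\mathcal M_\theta,\mathcal M_{\theta'})$ and $W_1(\mu_\theta,\mu_{\theta'})$ are at least
$$\int\operatorname{dist}(x,\mathcal M_{\theta'})\,d\mu_\theta\ge c\,\delta\pi\sum_Q|\theta_Q-\theta'_Q| .$$
Replacing an estimate by the nearest member of this family at most doubles its loss.

Draw the $\theta_Q$ independently and uniformly. It now suffices to show that, for each $Q$, no estimator finds $\theta_Q$ within $1/4$ with probability above $1/2$. Fix $Q$, reveal all the other directions, and write $\theta=\theta_Q$.

*Step 2: a more informative experiment.* Let $A_1$ and $A_2$ be the restrictions of $A$ to $\mathbb R^k$ and $\mathbb R^{d'}$. A sample from $u\in Q$ gives $y=A_1u+\delta\psi_Q(u)A_2\theta$. For $m\le k$, put $b=A_1^+A_2\theta$, where $A_1^+$ is the pseudoinverse. Then
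$$\mathbb P(|b|>t)\le Ct^{-(k-m+1)}.\tag{9}$$
Indeed, the least singular value of $A_1$ is at least $m^{-1/2}$ times the smallest distance from a row to the span of the others. Each such distance has the $\chi_{k-m+1}$ law, and $A_2\theta$ is an independent standard Gaussian vector.

Put $c_0=1/(2h\sup|\nabla\psi_Q|)$, which is a constant. Call $A$ *exposing* in the following cases:

- always, if $m>k$;
- when $|b|>c_0\lambda$, if $m=k$;
- when $|b|>1/(16\delta)$, if $m<k$.

Let $p_e$ be the probability that $A$ is exposing. In the three cases, $\pi p_e$ is at most $Ch^k$, $Ch^k/\lambda$ and $Ch^k\delta^{k-m+1}$, respectively. Each is at most $Ch^{\kappa_\beta}$.

When a sample comes from $Q$ and $A$ is exposing, we tag it and reveal $(A,u,A_2\theta)$, which determines $y$. Otherwise we reveal $(A,y)$. Let $\mathsf P_\theta$ be the resulting law of one observation.

We compare it with a reference law $\mathsf Q_\theta$. Put $\pi'=\pi h^{\kappa_\beta-k}$. With probability $\pi'$, output a tagged triple $(A,u,A_2\theta)$, with $A$ an unconditioned Gaussian matrix and $u$ uniform on $Q$. Otherwise output $(A,y)$ from the model in which $\theta$ is replaced by zero.

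*Step 3: the divergence.* Let $K_A$ be the Kullback–Leibler divergence, conditional on $A$, between the laws of $y$ under $\theta$ and under zero. When $A$ is exposing, the untagged part of $\mathsf P_\theta$ is dominated by the law under zero. Therefore
$$\mathrm{KL}(\mathsf P_\theta\|\mathsf Q_\theta)\le\mathbb E\big[K_A\mathbf 1\{A\text{ is not exposing}\}\big]+\log\frac1{1-\pi'}+\pi p_e\log\frac\pi{\pi'} .\tag{10}$$
The last two terms are at most $Ch^{\kappa_\beta}\log(1/h)$. The first vanishes if $m>k$.

Let $m\le k$, and let $A$ be non-exposing. Replace $y$ by $A_1^+y$, which lies in the $m$-dimensional row space $E$ of $A_1$. A sample from $Q$ then becomes $\Pi_E(u+\delta\psi_Q(u)b)$. Let $f_\theta$ and $f_0$ be its laws under $\theta$ and under zero. If $R$ is the full conditional law under zero, the law under $\theta$ is $R+\pi(f_\theta-f_0)$.

We have $R\ge\pi f_0$, and $f_0$ has density at most $Ch^{-m}$. If $m<k$, the flat annulus $1/8\le|u|\le1/4$ also ensures that $R$ dominates a constant multiple of Lebesgue measure on $E\cap B(0,1/8)$. This ball supports both $f_0$ and $f_\theta$.

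Suppose first that $|b|\le c_0\lambda$. Then $u\mapsto u+\delta\psi_Q(u)b$ is a diffeomorphism of $Q$ onto itself with Jacobian $1+O(|b|/\lambda)$, which is at least $1/2$. Hence $|f_\theta-f_0|\le C(|b|/\lambda)f_0$. Bounding $K_A$ by the $\chi^2$-divergence gives
$$K_A\le C(|b|/\lambda)^2\,\pi^2\int\Big(\frac{df_0}{dR}\Big)^2dR\le C(|b|/\lambda)^2h^{2k-m}.$$

Suppose next that $|b|>c_0\lambda$, which can happen only for $m<k$. Conditional on $|u-u_Q|=r$, the shift $\delta\psi_Q(u)b$ is constant. The projection onto $E$ of the uniform law on a centered sphere of radius $r$ has density at most $Cr^{-m}(1-|t|^2/r^2)^{-1/2}$ on $|t|<r$. Minkowski's inequality over $r$ gives, for $3/2\le q<2$,
$$\|f_\theta\|_q^q+\|f_0\|_q^q\le\frac{Ch^{-m(q-1)}}{2-q}.$$
Use $(1+t)\log(1+t)-t\le C|t|^q$ for $t\ge-1$, together with the lower bound on $R$. With $q=2-1/\log(1/h)$ we obtain
$$K_A\le C\pi^q\|f_\theta-f_0\|_q^q\le Ch^{2k-m}\log(1/h).$$

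Finally, (9) gives $\mathbb P(|b|>c_0\lambda)\le C\lambda^{-\gamma}$ and
$$\mathbb E\big[(|b|/\lambda)^2\mathbf 1\{|b|\le c_0\lambda\}\big]\le C\lambda^{-\gamma}\log(1/h).$$
Since $h^{2k-m}\lambda^{-\gamma}=h^{\kappa_\beta}$, the right side of (10) is at most $Ch^{\kappa_\beta}\log(1/h)$ in all cases. Let $\mathsf P$ and $\mathsf Q$ be the joint laws of $\theta$ and $n$ observations. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le Cc_*\log(1/c_*)\,d.\tag{11}$$

*Step 4: the reference experiment is hard.* Under $\mathsf Q$, the number of tags is binomial with mean $n\pi'\le Cc_*d$. For small $c_*$, it is at most $d'/(2m)$ except with probability $e^{-cd}$. On that event, the data depend on $\theta$ only through its projection onto the span $V$ of the rows of the tagged matrices $A_2$. This subspace is independent of $\theta$ and has dimension at most $d'/2$.

By concentration on the sphere, the component of $\theta$ in $V^\perp$ has length at least $1/2$, except with probability $e^{-cd}$. Given the data, its direction is uniform. A ball of radius $1/4$ meets a sphere of radius at least $1/2$ in a cap of angular radius at most $30^\circ$, and such a cap has measure at most $e^{-cd}$.

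So the event $\mathcal E=\{|\hat\theta-\theta|\le1/4\}$ has $\mathsf Q(\mathcal E)\le3e^{-cd}$, with $c$ independent of $c_*$. By the data processing inequality and (11),
$$\mathsf P(\mathcal E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\log(1/\mathsf Q(\mathcal E))}\le\frac12$$
for $c_*$ small and $d\ge d_0$. $\square$

## 6 Conclusion

A data manifold and its distribution can be learned together from randomly corrupted samples alone, in polynomial time and at rates that are optimal up to logarithms. For smooth manifolds, $k+1$ measurements per sample are necessary and sufficient to retain the clean-data exponent. Several questions remain.

**Extensions of the Geometric Setting.** The Wasserstein rate is sharp over $\mathcal P_1$, and smooth densities may allow faster rates. Theorem 2 does not cover $k=1$, or $k=2$ with $m\ge2$. Our decoders are local patches, which we do not glue into a global chart. The constants grow rapidly with $k$, and we have not tested the algorithms numerically.

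**Extensions of the Corruption Setting.** The upper and lower bounds match when $\sigma$ is at most of the order of the noiseless rate. At a fixed noise level, manifold estimation has logarithmic lower bounds even when $A$ is the identity [12]. The optimal dependence on intermediate noise levels is open. So are the corresponding rates for masks and subsampled Fourier operators, since Lemma 1 relies on Gaussianity.
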